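\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Pt}[1]{\mathbb{P}_t\left[#1\right]}
\newcommand{\II}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fP}{\mathfrak{P}}
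\newcommand{\fS}{\mathfrak{S}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\blambda}{{\boldsymbol\lambda}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ora}{\mathrm{Oracle}}

\title{A Short Proof of the Statistical Efficiency of\\ Thompson Sampling for Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Combinatorial Thompson Sampling with Gaussian priors (\textsc{cts-gaussian}) for semi-bandits with correlated sub-Gaussian outcomes and Lipschitz rewards. Perrault, Boursier, Perchet and Valko (2020) showed that its regret is of order $\log^2(m)\,n\log(T)/\Delta$, for $n$ arms and actions of size at most $m$. We give a short, self-contained proof of their theorem. An exchange inequality and one use of Jensen's inequality replace the induction on subsets, the waiting times, the stochastic dominance and the Gaussian tail estimates of the original argument. The proof gives the sharper factor $\log(m)$ known from later work, roughly halves the exponent of $1/\Delta$ in the $T$-independent term, and does not need the sampling variance to be inflated.
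\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, an agent repeatedly chooses one of $n$ arms and observes a random outcome whose mean it does not know. Its \emph{regret} after $T$ rounds is the expected reward it has lost by not always making the best choice. In the combinatorial version with semi-bandit feedback (CMAB), the agent chooses an \emph{action}, which is a set of at most $m$ arms, and sees the outcome of each of them. The attainable regret then depends on how the outcomes are correlated. Writing $\Delta$ for the smallest positive gap, it is of order $mn\log(T)/\Delta$ under arbitrary dependence \citep{kveton}. For independent outcomes, the policy \textsc{escb} replaces the factor $m$ by a polylogarithm \citep{combes,degenne}, but it has to solve a hard optimization problem in every round.

\emph{Combinatorial Thompson Sampling} (\textsc{cts}) avoids this cost. Following \citet{thompson}, it draws a random vector of means and plays the best action for that vector. \citet{wang18} analyzed it for independent bounded outcomes. The main result of \citet[Theorem~2]{perrault20} is that its Gaussian version has regret $\cO(\log^2(m)\,n\log(T)/\Delta)$ for jointly sub-Gaussian outcomes, with a reward function that need be neither linear nor monotone.

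The hard part of that theorem concerns \emph{pessimistic} rounds, in which the sample makes every action look clearly worse than the true optimum. An underestimated optimal action may go unplayed, so its estimate may never be corrected. The known proof starts from a lemma of \citet{wang18}, also used by \citet{huyuk}, which constructs by induction a set of arms that would \emph{all} be played if their samples were accurate. It then bounds the time spent waiting for such samples. Because the outcomes are dependent, this requires a stochastic comparison with independent Gaussian outcomes, followed by estimates of Gaussian integrals in several regimes. We show that all of these steps can be avoided; see Table~\ref{table}.

\begin{table}[t]
\caption{The two analyses of \textsc{cts-gaussian}. The parameter $\beta$ multiplies the sampling variance, and $m^*$ is the size of a smallest optimal action. The last row ignores logarithms.}
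\label{table}
\centering\small
\begin{tabular}{l|ll}
\toprule
 & \citet{perrault20} & This paper\\
\midrule
Pessimistic rounds & induction on subsets, waiting times & exchange inequality (Lemma~\ref{lem:exchange})\\
Dependent outcomes & stochastic dominance, Gaussian integrals & Jensen's inequality (Lemma~\ref{lem:odds})\\
Summing the gaps & peeling, Riemann sums & one integral (Lemma~\ref{lem:count})\\
\midrule
Factor of $n\log(T)/\Delta$ & $\log^2(m)$ & $\log(m)$\\
Range of $\beta$ & $\beta>1$ & $\beta\geq1$\\
Power of $1/\Delta$ in the constant & $4m^*+2$ & $2m^*$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Further related work}
The improvement from $\log^2(m)$ to $\log(m)$ is not new. It appears for Beta priors in the extended version of \citet{wang18}, and for Gaussian priors with $\beta>1$ in \citet{perrault22}, who also allows probabilistically triggered arms. Other proof strategies exist for linear rewards when the policy is modified. \citet{zhang24} add a time-dependent boost to the variance and obtain a polynomial $T$-independent term. \citet{huang} multiply the variance by a factor of order $m\log(t)$ and obtain gap-free bounds. These two results do not cover the policy or the nonlinear rewards considered here.

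\subsection{Contributions}
We give a new proof of Theorem~2 of \citet{perrault20}, for the same policy and under the same assumptions. Its two new ingredients are Lemmas~\ref{lem:exchange} and~\ref{lem:odds}, each a few lines long. The most advanced fact used without proof is optional stopping at a bounded time. The resulting bound (Theorem~\ref{thm}) implies the original one, including its non-asymptotic form. It also holds for $\beta=1$, the value that \citet{perrault20} use in their experiments but that their theorem excludes.

\section{Model}

Let $\cA$ be a family of subsets of $[n]\triangleq\set{1,\dots,n}$ that covers $[n]$, and let $m\triangleq\max_{A\in\cA}\abs{A}$. The outcome vectors $\bX_1,\bX_2,\dots\in\R^n$ are i.i.d., with unknown mean $\bmu^*$. In round $t$ the agent picks $A_t\in\cA$, observes $(X_{i,t})_{i\in A_t}$, and earns the expected reward $r(A_t,\bmu^*)$, where $r$ is known. We write $\cH_t$ for the $\sigma$-algebra of everything the agent has drawn or observed before round $t$, and $\mathbb{P}_t$ for probability conditional on $\cH_t$. Adding the agent's random choices in round $t$ gives $\cF_t$. Thus $A_t$ is $\cF_t$-measurable and $\bX_t$ is independent of $\cF_t$.

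Fix a maximizer $A^*$ of $r(\cdot,\bmu^*)$ of smallest size $m^*$; there may be other maximizers. With $\Delta(A)\triangleq r(A^*,\bmu^*)-r(A,\bmu^*)$ and $\Delta_t\triangleq\Delta(A_t)$, the regret is
\[R_T\triangleq\EE{\sum_{t=1}^T\Delta_t}.\]

\begin{assumption}\label{ass:oracle}
For every $\bmu\in\R^n$, the agent can compute a maximizer $\ora(\bmu)$ of $r(\cdot,\bmu)$ over $\cA$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For some $B>0$, all $A\in\cA$ and all $\bmu,\bmu'\in\R^n$, we have $\abs{r(A,\bmu)-r(A,\bmu')}\leq B\sum_{i\in A}\abs{\mu_i-\mu_i'}$.
\end{assumption}

In particular, $r(A,\bmu)$ depends only on $(\mu_i)_{i\in A}$. We may assume that some action is suboptimal, and we use the following notation:
\begin{itemize}
\item $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest positive gaps;
\item $\Delta_{i,\min}$ is the smallest positive gap of an action containing $i$, or $\infty$ if there is none;
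\item $N_{i,t-1}$ is the number of observations of arm $i$ before round $t$, and $\bar\mu_{i,t-1}$ is their average.
\end{itemize}

\section{Regret bound for \textsc{cts-gaussian}}

\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Input}: $D_1,\dots,D_n$ and $\beta\geq1$.
\STATE \textbf{Initialization}: Play a fixed list of at most $n$ actions that covers $[n]$.
\STATE \textbf{In each later round} $t$:
\STATE \quad Draw $\theta_{i,t}\sim\cN(\bar\mu_{i,t-1},\,\beta D_i/N_{i,t-1})$, independently for $i\in[n]$.
\STATE \quad Play $A_t=\ora(\btheta_t)$, then update the counters and averages of the arms in $A_t$.
\end{algorithmic}
\caption{\textsc{cts-gaussian} \citep{perrault20}}\label{algo}
\end{algorithm}

The policy is recalled in Algorithm~\ref{algo}. Its inputs $D_i$ come from the following condition on the outcomes, which is Assumption~4 of \citet{perrault20}.

\begin{assumption}\label{ass:subgau}
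The agent knows $D_1,\dots,D_n\geq0$ such that, for all $A\in\cA$ and $\blambda\in\R^A$,
\[\EE{\exp\pa{\sum_{i\in A}\lambda_i(X_{i,1}-\mu_i^*)}}\leq\exp\pa{\sum_{i\in A}\frac{D_i\lambda_i^2}{2}}.\]
\end{assumption}

As they observe, outcomes that are sub-Gaussian with a matrix $\mathbf{C}$ satisfy it with $D_i=\max_{A\ni i}\sum_{j\in A}\abs{C_{ij}}$, because $2\abs{\lambda_i\lambda_j}\leq\lambda_i^2+\lambda_j^2$.

\begin{theorem}\label{thm}
Under Assumptions~\ref{ass:oracle}--\ref{ass:subgau}, for every $\beta\geq1$, the regret of Algorithm~\ref{algo} is
\[\cO\pa{\sum_{i\in[n]}\frac{\beta B^2D_i\log(2m)\log(T)}{\Delta_{i,\min}}},\]
where $\cO$ hides a universal factor and an additive term that does not depend on $T$.
\end{theorem}

Appendix~\ref{app:proof} gives the explicit bound and its complete proof. The next three paragraphs describe the ideas and their sources.

\paragraph{One observed arm is enough} (Lemma~\ref{lem:exchange})
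In a pessimistic round, let $Z$ be the set of arms of $A^*$ whose samples are inaccurate. If we exchanged these samples for accurate ones, $A^*$ would overtake every action disjoint from $Z$, so the action played would \emph{meet} $Z$. The probability of such a round is therefore at most the probability of meeting $Z$, multiplied by the odds against an accurate sample for each arm of $Z$. This is a version for sets of Lemma~1 of \citet{agrawal}. The remark about disjoint actions already occurs inside the induction of \citet{wang18}, which keeps shrinking the set until the action played \emph{contains} it. Our point is that meeting $Z$ suffices: it changes the vector of counters of $Z$, so each value of this vector is charged at most once.

\paragraph{The odds are bounded by a mixture of exponentials} (Lemma~\ref{lem:odds})
We then need the expectation of a product of odds. Each factor is a function of the normalized estimation error $y_i$ of one arm, and these errors are dependent. Jensen's inequality bounds each factor by a mixture of the functions $e^{\lambda y_i-\lambda^2/2}$. A product of such functions is exactly what Assumption~\ref{ass:subgau} controls, so the expectation is at most the product of the masses of the mixtures. This is an instance of the method of mixtures \citep{robbins}. The exponential supermartingale and the sum over counter vectors are also present in \citet{perrault20}.

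\paragraph{The leading term} (Lemma~\ref{lem:count})
In the other rounds, the gap is at most a Euclidean norm of errors on the arms played. We use the concentration bound of \citet{perrault20} for the sample, and we discard small errors as in the reverse amortization of \citet{wang17}. The counting lemma is an integral form of the $\log(m)$ bound in the extended version of \citet{wang18}. It only asks for a bound in expectation on the number of large errors, so it treats sampling errors and estimation errors together.

\section{Conclusion and future work}

The regret bound of \textsc{cts-gaussian} follows from an exchange inequality, a mixture bound on Gaussian odds, and standard concentration and counting. We have not revisited the companion results of \citet{perrault20} on Beta priors and on clipped samples. Our $T$-independent term is still exponential in $m^*$; for Beta priors, such a dependence is known to be necessary \citep{wang18,zhang21}. We do not know whether the factor $\log(m)$ can be removed. Correlated priors would also need a further idea, since Lemma~\ref{lem:exchange} relies on the independence of the samples.

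\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

We prove the following explicit form of the theorem.

\begin{theorem*}
Let $T\geq1$ and $\beta\geq1$. Put $L\triangleq\log(2^m\abs{\cA}T)$ and $v_i\triangleq\beta D_i(2Bm^*/\Delta_{\min})^2$. Under Assumptions~\ref{ass:oracle}--\ref{ass:subgau}, Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq:main}
R_T\leq64\pa{2+\log(2m)}\sum_{i\in[n]}\frac{\beta B^2D_i(L+2m)}{\Delta_{i,\min}}+(n+K)\Delta_{\max},
\end{equation}
where $K\triangleq\prod_{i\in A^*}\pa{1+4v_i\log(1+5v_i)}$.
\end{theorem*}

We assume that $m^*\geq1$ and that every $D_i$ is positive; Appendix~\ref{app:boundary} covers the remaining cases. Sums over $t$ run over the rounds $t\leq T$ that follow the initialization. Define
\[\eps\triangleq\frac{\Delta_{\min}}{2Bm^*},\qquad
\sigma_{i,t}\triangleq\sqrt{\frac{\beta D_i}{N_{i,t-1}}},\qquad
y_{i,t}\triangleq\frac{\bar\mu_{i,t-1}-\mu_i^*}{\sigma_{i,t}},\qquad
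p_{i,t}\triangleq\Pt{\abs{\theta_{i,t}-\mu_i^*}\leq\eps}.\]
The event that round $t$ is pessimistic is
\[\fP_t\triangleq\set{r(A_t,\btheta_t)<\rho},\qquad\text{where }\rho\triangleq r(A^*,\bmu^*)-\Delta_{\min}/2.\]

\subsection{Preliminary lemmas}

\begin{lemma}[Exchange inequality]\label{lem:exchange}
In every round $t$ after the initialization,
\[\Pt{\fP_t}\leq\sum_{\emptyset\neq Z\subset A^*}\Pt{A_t\cap Z\neq\emptyset}\prod_{i\in Z}\frac{1-p_{i,t}}{p_{i,t}}.\]
\end{lemma}

\begin{proof}
Let $Z_t\triangleq\set{i\in A^*:\abs{\theta_{i,t}-\mu_i^*}>\eps}$. By Assumptions~\ref{ass:oracle} and~\ref{ass:smooth},
\begin{equation}\label{eq:accurate}
Z_t=\emptyset\quad\Longrightarrow\quad r(A_t,\btheta_t)\geq r(A^*,\btheta_t)\geq r(A^*,\bmu^*)-Bm^*\eps=\rho.
\end{equation}
So $Z_t\neq\emptyset$ on $\fP_t$. Fix a nonempty $Z\subset A^*$. The event
\[\fS\triangleq\set{Z_t\subset Z,\text{ and }r(A,\btheta_t)<\rho\text{ for every }A\in\cA\text{ disjoint from }Z}\]
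depends only on $(\theta_{i,t})_{i\notin Z}$, so under $\mathbb{P}_t$ it is independent of $(\theta_{i,t})_{i\in Z}$. Since $A_t$ maximizes $r(\cdot,\btheta_t)$, the events $\fP_t$ and $Z_t=Z$ together imply $\fS$. By \eqref{eq:accurate}, the events $\fS$ and $Z_t=\emptyset$ together imply $A_t\cap Z\neq\emptyset$. Hence
\[\Pt{\fP_t,\ Z_t=Z}\leq\Pt{\fS}\prod_{i\in Z}(1-p_{i,t})
\qquad\text{and}\qquad
\Pt{\fS}\prod_{i\in Z}p_{i,t}\leq\Pt{A_t\cap Z\neq\emptyset}.\]
Combine these inequalities and sum over $Z$.
\end{proof}

\begin{lemma}[Gaussian odds]\label{lem:odds}
For each $a>0$ there is a function $f_a\geq0$ with $\int_\R f_a\leq4a^{-2}e^{-a^2/5}$ such that, for every $y\in\R$ and $W\sim\cN(y,1)$,
\[\frac{\PP{\abs{W}>a}}{\PP{\abs{W}\leq a}}\leq\int_\R e^{\lambda y-\lambda^2/2}f_a(\lambda)\dd\lambda.\]
\end{lemma}

\begin{proof}
The density of $W$ is proportional to $e^{uy-u^2/2}$. Jensen's inequality for the uniform distribution on $[0,a]$ gives $\int_0^ae^{uy-u^2/2}\dd u\geq ae^{ay/2-a^2/6}$. Therefore, substituting $\lambda=u-a/2$,
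\[\frac{\PP{W>a}}{\PP{\abs{W}\leq a}}
\leq\frac1a\int_a^\infty e^{(u-a/2)y-u^2/2+a^2/6}\dd u
=\frac1a\int_{a/2}^\infty e^{\lambda y-\lambda^2/2}\,e^{a^2/24-a\lambda/2}\dd\lambda.\]
Adding the same bound for $-W$ proves the claim with $f_a(\lambda)\triangleq a^{-1}e^{a^2/24-a\abs{\lambda}/2}\,\II{\abs{\lambda}>a/2}$, whose integral is $4a^{-2}e^{-5a^2/24}$.
\end{proof}

The other two lemmas do not depend on how the actions are chosen.

\begin{lemma}[Exponential moments]\label{lem:mgf}
Let $Z\subset[n]$ be nonempty and let $\bk=(k_i)_{i\in Z}$ be positive integers. The event
\[\fE_t(Z,\bk)\triangleq\set{A_t\cap Z\neq\emptyset,\text{ and }N_{i,t-1}=k_i\text{ for all }i\in Z}\]
holds in at most one round, and for every $\blambda\in\R^Z$,
\[\EE{\sum_t\II{\fE_t(Z,\bk)}\prod_{i\in Z}e^{\lambda_iy_{i,t}-\lambda_i^2/2}}\leq1.\]
\end{lemma}

\begin{proof}
Once the event has occurred, the counter of some $i\in Z$ exceeds $k_i$, so it cannot occur again. Let $\tau$ be the round in which it occurs, with $\tau=T$ if there is no such round up to $T$. This is a bounded stopping time for $(\cF_t)$. Put $h_i\triangleq\lambda_i/\sqrt{\beta D_ik_i}$. By Assumption~\ref{ass:subgau},
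\[M_t\triangleq\exp\pa{\sum_{s=1}^{t-1}\sum_{i\in A_s\cap Z}\pa{h_i(X_{i,s}-\mu_i^*)-\frac{D_ih_i^2}{2}}}\]
is a positive supermartingale for $(\cF_t)$, with $M_1=1$. On $\fE_t(Z,\bk)$ it equals $\prod_{i\in Z}e^{\lambda_iy_{i,t}-\lambda_i^2/(2\beta)}$. Since $\beta\geq1$, the sum in the statement is at most $M_\tau$, and $\EE{M_\tau}\leq1$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Let $x_{i,t}\geq0$ be random variables such that $\EE{\sum_t\II{i\in A_t,\ x_{i,t}>u}}\leq c_i/u^2$ for all $i\in[n]$ and $u>0$. Then
\[\EE{\sum_t\Delta_t\,\II{\Delta_t^2\leq\sum_{i\in A_t}x_{i,t}^2}}\leq2\pa{2+\log(2m)}\sum_{i\in[n]}\frac{c_i}{\Delta_{i,\min}}.\]
\end{lemma}

\begin{proof}
Suppose that $0<\Delta_t^2\leq\sum_{i\in A_t}x_{i,t}^2$. This remains true when each $x_{i,t}$ is capped at $\Delta_t$, so
\[\Delta_t^2\leq\sum_{i\in A_t}\int_0^{\Delta_t}2u\,\II{x_{i,t}>u}\dd u
\leq\frac{\Delta_t^2}{2}+\sum_{i\in A_t}\int_{\Delta_t/\sqrt{2m}}^{\Delta_t}2u\,\II{x_{i,t}>u}\dd u.\]
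Subtract $\Delta_t^2/2$ and divide by $\Delta_t/2$. As $u\leq\Delta_t$ in the integral and $\Delta_{i,\min}\leq\Delta_t$ for $i\in A_t$, we get
\[\Delta_t\leq4\sum_{i\in A_t}\int_{\Delta_{i,\min}/\sqrt{2m}}^\infty\min\pa{1,\frac{u}{\Delta_{i,\min}}}\II{x_{i,t}>u}\dd u.\]
After summing over $t$ and taking expectations, arm $i$ contributes at most
\[4c_i\int_{\Delta_{i,\min}/\sqrt{2m}}^\infty\min\pa{1,\frac{u}{\Delta_{i,\min}}}\frac{\dd u}{u^2}
=\frac{4c_i}{\Delta_{i,\min}}\pa{\frac{\log(2m)}{2}+1}.\qedhere\]
\end{proof}

\subsection{Main proof}

We split the rounds according to $\fP_t$ and to the event
\[\fD_t\triangleq\set{\exists A\in\cA:\ \sum_{i\in A}\abs{\theta_{i,t}-\bar\mu_{i,t-1}}>\sqrt{2L\sum_{i\in A}\sigma_{i,t}^2}}.\]

\paragraph{Step 1: bound under $\fP_t$}
Under $\mathbb{P}_t$, the variable $(\theta_{i,t}-\mu_i^*)/\sigma_{i,t}$ has law $\cN(y_{i,t},1)$. When $N_{i,t-1}=k_i$, Lemma~\ref{lem:odds} therefore bounds $(1-p_{i,t})/p_{i,t}$, with $a=\eps/\sigma_{i,t}=\sqrt{k_i/v_i}$. We apply Lemmas~\ref{lem:exchange}, \ref{lem:odds} and~\ref{lem:mgf} in this order, using that $p_{i,t}$ is $\cH_t$-measurable and that all terms are nonnegative:
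\begin{align*}
\sum_t\PP{\fP_t}
&\leq\sum_{\emptyset\neq Z\subset A^*}\sum_{\bk}\EE{\sum_t\II{\fE_t(Z,\bk)}\prod_{i\in Z}\frac{1-p_{i,t}}{p_{i,t}}}\\
&\leq\sum_{\emptyset\neq Z\subset A^*}\sum_{\bk}\int_{\R^Z}\EE{\sum_t\II{\fE_t(Z,\bk)}\prod_{i\in Z}e^{\lambda_iy_{i,t}-\lambda_i^2/2}}\prod_{i\in Z}f_{\sqrt{k_i/v_i}}(\lambda_i)\dd\blambda\\
&\leq\sum_{\emptyset\neq Z\subset A^*}\prod_{i\in Z}\sum_{k\geq1}\frac{4v_i}{k}e^{-k/(5v_i)}.
\end{align*}
For $s>0$ we have $\sum_{k\geq1}e^{-ks}/k=\log\pa{1+1/(e^s-1)}\leq\log(1+1/s)$. The last line is thus at most $K-1$, and these rounds cost at most $(K-1)\Delta_{\max}$.

\paragraph{Step 2: bound under $\fD_t$}
Fix an action $A$ and signs $(s_i)_{i\in A}$. Under $\mathbb{P}_t$, the sum $\sum_{i\in A}s_i(\theta_{i,t}-\bar\mu_{i,t-1})$ is a centered Gaussian with variance $\sum_{i\in A}\sigma_{i,t}^2$. It exceeds $\sqrt{2L}$ standard deviations with probability at most $e^{-L}$. A union bound gives $\PP{\fD_t}\leq2^m\abs{\cA}e^{-L}=1/T$, so these rounds cost at most $\Delta_{\max}$.

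\paragraph{Step 3: bound under $\neg\fP_t\wedge\neg\fD_t$}
Put $x_{i,t}\triangleq4B\sigma_{i,t}\max\big(\sqrt{2L},\sqrt m\abs{y_{i,t}}\big)$. If $\Delta_t>0$, then $\Delta_t\geq\Delta_{\min}$, and
\begin{align*}
\Delta_t&\leq2\pa{r(A_t,\btheta_t)-r(A_t,\bmu^*)}&&\text{by }\neg\fP_t\\
&\leq2B\sum_{i\in A_t}\abs{\theta_{i,t}-\bar\mu_{i,t-1}}+2B\sum_{i\in A_t}\sigma_{i,t}\abs{y_{i,t}}&&\text{by Assumption~\ref{ass:smooth}}\\
&\leq2B\sqrt{2L\sum_{i\in A_t}\sigma_{i,t}^2}+2B\sqrt{m\sum_{i\in A_t}\sigma_{i,t}^2y_{i,t}^2}&&\text{by $\neg\fD_t$ and Cauchy--Schwarz}\\
&\leq\sqrt{\sum_{i\in A_t}x_{i,t}^2}.
\end{align*}
To check the hypothesis of Lemma~\ref{lem:count}, fix $i$ and $u>0$, and let $w\triangleq32\beta B^2D_i/u^2$. For each $k\geq1$, at most one round has $i\in A_t$ and $N_{i,t-1}=k$. In that round, $x_{i,t}>u$ means that
\[k<wL\qquad\text{or}\qquad\abs{y_{i,t}}>z_k\triangleq\sqrt{2k/(wm)}.\]
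By Markov's inequality and Lemma~\ref{lem:mgf} with $Z=\set{i}$ and $\lambda_i=\pm z_k$, the probability that this round exists and has $\abs{y_{i,t}}>z_k$ is at most $2e^{-z_k^2/2}$. Hence
\[\EE{\sum_t\II{i\in A_t,\ x_{i,t}>u}}\leq wL+\sum_{k\geq1}2e^{-k/(wm)}\leq w(L+2m).\]
Lemma~\ref{lem:count} applies with $c_i=32\beta B^2D_i(L+2m)$ and gives the first term of \eqref{eq:main}.

\medskip
The initialization costs at most $n\Delta_{\max}$. Adding the three steps to it proves \eqref{eq:main}.\qed

\subsection{Boundary cases}\label{app:boundary}

If $m^*=0$, then $r(A^*,\cdot)$ is constant, $\fP_t$ never occurs, and $K=1$.

If $D_i=0$, then $X_{i,t}=\mu_i^*$ almost surely, so $\theta_{i,t}=\mu_i^*$ once arm $i$ has been observed. Its odds vanish, and the sets $Z$ containing $i$ drop out of Step~1. Steps~2 and~3 hold with $\sigma_{i,t}=y_{i,t}=x_{i,t}=0$ and $c_i=0$.

\citet{perrault20} also allow the initialization to be skipped when all means are known to lie in a bounded interval $I$. An unobserved arm is then sampled uniformly from $I$. In this variant, \eqref{eq:main} holds with $\abs{I}/\eps$ added to each factor of $K$. Indeed, Lemma~\ref{lem:exchange} is unchanged. Lemma~\ref{lem:mgf} extends to coordinates with $k_i=0$, on taking $h_i=0$ and omitting their factors from the product. For such a coordinate $p_{i,t}\geq\min(1,\eps/\abs{I})$, so its odds are at most the constant $\abs{I}/\eps$. This constant becomes the term $k=0$ of the series in Step~1. In Steps~2 and~3, we restrict $\fD_t$ to actions whose arms have all been observed, and set aside the rounds in which $A_t$ contains a new arm. There are at most $n$ such rounds, and their cost replaces that of the initialization.

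\subsection{Comparison with the original non-asymptotic bound}

This subsection is not needed for Theorem~\ref{thm}. Take $\beta>1$, $m^*\geq1$ and $0<\eps_0<\Delta_{\min}/(2B({m^*}^2+1))$, and put $v\triangleq\beta\max_iD_i/\eps_0^2$. After one nonnegative term is dropped, the bound in Appendix~C of \citet{perrault20} reads
\[64(4+\log_2m)^2\sum_{i\in[n]}\frac{\beta B^2D_iL}{\Delta_{i,\min}}
+\Delta_{\max}\pa{1+2n+Cv\pa{\frac{C'\beta v^2}{\sqrt{\beta-1}}}^{m^*}},\]
with unspecified universal constants $C,C'$. Inequality \eqref{eq:main} implies it with $C=10$ and $C'=60$.

For the leading term, use $L+2m\leq4L$ and $4(2+\log(2m))\leq(4+\log_2m)^2$. For the other term, $v_i\leq v/{m^*}^2$ gives $K\leq(1+20v^2/{m^*}^4)^{m^*}$. If $v\leq1/10$, then $K\leq2\leq n+1$. Otherwise $K\leq10v(120v^2)^{m^*}$, which suffices because $\beta/\sqrt{\beta-1}\geq2$.

\end{document}
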